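# A van Trees Inequality for Private Federated Learning with Hidden Client Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix van Trees bounds for differentially private federated learning allow the protocol to know the directions in which each client is informative. Those directions are usually a property of the private records, and we determine the cost of not knowing them. For fully interactive zCDP protocols, a client with $n$ records and budget $\rho\le1$ contributes Fisher information of order at most $\rho n^2\,\Psi(O(\rho n^2))$, where $\Psi$ is a geometric profile of the population of client experiments. For labelled Gaussian linear experiments with $\rho n\le1$, this bound is attained for every population, up to universal constants inside and outside $\Psi$. We then find the minimax rate of linear regression in $\mathbb R^d$ when each client's covariates lie in its own unknown $s$-dimensional subspace. Outside a window $n\approx s$, the rate for known subspaces is multiplied by $d/s$ if $n<s$, and by $1\vee d/(s+\rho n^2)$ if $n>s$. There are no logarithmic losses, and the risk has regimes of order $n^{-4}$ and $n^{-3}$. The optimal protocol adds noise inside a subspace that it never releases.

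**Keywords:** differential privacy, federated learning, van Trees inequality, unknown design, minimax rates

## 1 Introduction

In federated differential privacy (DP), several clients estimate a common parameter through public messages, and each must protect every one of its records. Clients often measure different things. A hospital sees its own patient population, and a sensor responds to its own part of a signal. Each client is therefore informative in its own directions of the parameter space.

Cai and Li [7] recently bounded the information in such systems under arbitrary public interaction and zero-concentrated DP (zCDP). A client with $n$ records, budget $\rho\le1$ and one-record Fisher matrix $I$ contributes at most $O(\rho n^2\|I\|_{\rm op})$ to the trace of the transcript information. Their matrix theorem also records the directions in which this contribution can lie.

These bounds remain valid when every client's Fisher matrix is announced in advance, and the natural protocols that attain them use the announcement. For example, a client whose covariates span a known subspace adds noise only in that subspace. If the subspace is determined by private covariates, such a message is no longer private, since its support gives the subspace away. Adding noise in all directions restores privacy but multiplies the noise variance by the ratio of the two dimensions.

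A client's geometry is shared by all its records, so sample-level privacy permits some of it to be disclosed. This leads to the question studied here: *how much of the Fisher information allowed by the matrix van Trees bound can be collected when the clients' geometries are themselves hidden in the private data?*

### 1.1 Our contributions

We first give a general answer. Each client has a hidden type that determines its experiment. We define a *visibility profile* $\Psi(\beta)$, which measures the signal available in a single direction after the distribution of types has been reweighted by a factor of at most $e^\beta$. In the information contraction, $\|I\|_{\rm op}$ is replaced by $\Psi(O(\rho n^2))$. This yields scalar and matrix van Trees inequalities for all interactive protocols (Theorems 3.3 and 3.4). A converse shows that the profile is the right quantity for every distribution of types (Theorem 3.5).

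We then treat linear regression with unknown client subspaces (Theorem 4.1). Here the lower bound of [7] and the upper bound from ordinary noisy gradient descent can differ by a factor $d/s$. Both can be loose by a polynomial factor, as Table 1 shows.

| Regime | Known subspaces | Unknown subspaces |
|---|---|---|
| $n\le s/2$, or $\rho n^2\le s$ | $\dfrac{d^2}{m\rho n^2}$ | $\dfrac{d^3}{ms\rho n^2}$ |
| $n\ge2s$ and $s\le\rho n^2\le d\wedge ns$ | $\dfrac{d^2}{m\rho n^2}$ | $\dfrac{d^3}{m\rho^2n^4}$ |
| $n\ge2s$ and $ns\le\rho n^2\le d$ | $\dfrac{d^2}{msn}$ | $\dfrac{d^3}{ms\rho n^3}$ |
| $n\ge2s$ and $\rho n^2\ge d$ | $\dfrac{d^2}{msn}+\dfrac{d^2}{m\rho n^2}$ | $\dfrac{d^2}{msn}+\dfrac{d^2}{m\rho n^2}$ |

*Table 1. Minimax squared error for $m$ clients in the setting of Theorem 4.1. Every entry is to be truncated at 1.*

For $n=(1+o(1))s$ and $\rho s\to\infty$, our regression bounds can differ by a factor of up to $O(\rho s)$. We leave this window open.

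### 1.2 Related work

**Lower bounds in federated DP.** Fisher information bounds were developed for local privacy in [3] and for federated protocols with restricted interaction in [2, 6]. The closest work is [7]. We use its protocol model and its decomposition of information over clients, and our Lemma A.1 is a higher-moment version of its chi-square step. Other forms of heterogeneity include unknown shifts of the parameter [14] and a known division of the features between parties [1].

**Private information measures.** Duchi and Ruan [11] showed that an $L^1$ information governs locally private estimation. Chen, Li, Rakhlin and Simchi-Levi [8] developed this view for regression with a general covariate distribution. Our $\Psi(0)$ is a quantity of that kind. The new feature is its growth with $\rho n^2$, which arises because many records share one hidden design.

**Unknown subspaces in central DP.** Singhal and Steinke [16] recover a subspace exactly under approximate DP. They also observe that zCDP requires $n\gtrsim\sqrt d$ at constant budget, even for rank one. Under approximate DP, [9] studies anisotropic mean estimation, and Brown et al. [4] shape noise by a covariance that is never released. Our mechanism shares the latter idea. It also uses a distance to well-behaved datasets, as in [4, 12], and the stability of the span used in [16]. These works do not quantify the value of partial disclosure pooled over clients with different subspaces.

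**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\Pi_B$ for projection onto the centered ball of radius $B$. The symbol $\dagger$ denotes the pseudoinverse. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless a subscript indicates otherwise.

## 2 Federated Learning Setup

Client $l\in[m]$ has a type $\tau_l\in\mathcal T$. Given its type, it holds $n_l$ independent records $X_i^{(l)}\sim P_{\theta,\tau_l}$ in a common space $\mathcal X$, where $\theta\in\mathbb R^d$. The score and Fisher matrix of one record are $\dot\ell_\tau(x;\theta)$ and $I_\tau(\theta)$.

Protocols are those of [7]. In each of finitely many rounds, a client computes a public message from its records, its private state, independent private randomness and the public history. The server may append randomized functions of that history. The transcript $G$ contains everything public. Types are not inputs, so a protocol can depend on $\tau_l$ only through the records of client $l$.

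**Definition 2.1.** A protocol is $\boldsymbol\rho$-zCDP if, for every $l$ and all inputs $x,x'$ that differ in one record of client $l$,
$$D_\alpha\big(G(x)\,\|\,G(x')\big)\le\alpha\rho_l\qquad\text{for all }\alpha>1.$$
Here $D_\alpha$ is the Rényi divergence, and the records range over all of $\mathcal X$.

Throughout, $0<\rho_l\le1$ and $b_l=\rho_ln_l^2$. We use the following facts from Bun and Steinke [5].

- *Composition.* Budgets add under adaptive composition and do not increase under post-processing.
- *Mixing.* If $D_\alpha(Q_u\|Q_u')\le a$ for all $u$, the same bound holds after averaging both laws over $u$.
- *Group privacy.* If consecutive laws in a chain of $k$ steps have $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$, the endpoints have $D_\alpha\le\alpha k^2\rho$.
- *Gaussian noise.* $D_\alpha(\mathcal N(a,\nu^2I)\|\mathcal N(a',\nu^2I))=\alpha|a-a'|^2/(2\nu^2)$.

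For the general bounds, the types are drawn independently from distributions $w_l$ that do not depend on $\theta$. The protocol may know these distributions. Put
$$S_l=\sum_i\dot\ell_{\tau_l}(X_i^{(l)};\theta),\qquad U_l=\mathbb E_\theta[S_l\mid G].$$
The transcript information $I_G(\theta)$ is the covariance matrix of $\sum_lU_l$.

**Assumption 1.** All spaces are standard Borel. The pair $(\tau_l,X^{(l)})$ has a density with respect to a measure not depending on $\theta$. This density is continuously differentiable in $\theta$ and can be differentiated under the integral sign, also given $\tau_l$. The matrices $I_\tau(\theta)$ are uniformly bounded. The prior $\pi$ has a compactly supported $C^1$ density and a finite Fisher matrix $J_\pi$.

For independent clients, Cai and Li [7, Lemma A.3 and Corollary A.4] prove that the local datasets remain independent given $G$, and hence that
$$I_G(\theta)=\sum_{l=1}^m\mathbb E_\theta[U_lU_l^\top].\tag{1}$$
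We apply this with the pairs $(\tau_l,X^{(l)})$ as local datasets.

## 3 General Federated van Trees Bounds with Hidden Geometry

We begin with the trace bound, then give its matrix form and its converse. Proofs are in Appendix A.

### 3.1 Scalar trace bound

Fix $\theta$ and a type distribution $w$. For a weight $h:\mathcal T\to[0,\infty)$, define
$$\sigma(h)=\max_{|v|=1}\int h(\tau)\,|I_\tau^{1/2}v|\,w(d\tau).$$
This is the largest signal that the weighted population has in one common direction.

**Definition 3.1 (Visibility profile).** A *selection of level* $\beta\ge0$ is a probability space $(\Omega,\mu)$ together with a measurable $f:\Omega\times\mathcal T\to[0,e^\beta]$ such that
$$\int f(\omega,\tau)\,w(d\tau)\le1\quad\text{for all }\omega,\qquad\int f(\omega,\tau)\,\mu(d\omega)\le1\quad\text{for all }\tau.$$
The visibility profile is
$$\Psi(\beta)=\sup\int\sigma\big(f(\omega,\cdot)\big)^2\,\mu(d\omega),$$
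where the supremum is over selections of level $\beta$.

One may think of $\omega$ as a public hint about the type, and of $f(\omega,\cdot)$ as the resulting posterior density. The definition involves neither records nor protocols. The profile is nondecreasing, and for $t\ge0$,
$$\Psi(0)=\sigma(1)^2,\qquad\Psi(\beta+t)\le e^{2t}\Psi(\beta),\qquad\Psi(\beta)\le\int\|I_\tau\|_{\rm op}\,dw.\tag{2}$$
These follow from monotonicity of $\sigma$, rescaling of $f$, and Cauchy–Schwarz, respectively.

Write $\Psi_l$ for the profile of $w_l$. Let $K_l$ be the supremum over $\tau$ of $\|I_\tau^{\dagger/2}S_l\|_8^2$, computed given $\tau_l=\tau$. The value $K_l=\infty$ is allowed. Both quantities may depend on $\theta$.

**Proposition 3.2 (Information contraction with hidden types).** Under Assumption 1, every $\boldsymbol\rho$-zCDP protocol satisfies
$$\operatorname{Tr}I_G(\theta)\le C\sum_{l=1}^m(b_l\wedge K_l)\,\Psi_l(72b_l).$$

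The budget enters twice. The first factor limits what can be said about the records, and the second limits what can be said about the directions to which they refer.

**Theorem 3.3 (Scalar van Trees inequality).** Under the same conditions, every estimator $\hat\theta(G)$ satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{d^2}{C\sup_\theta\sum_l(b_l\wedge K_l)\Psi_l(72b_l)+\operatorname{Tr}J_\pi}.$$
The expectation includes $\theta\sim\pi$ and the types.

### 3.2 Matrix extension and attainability

For $H\succeq0$, define $\Psi^H$ by replacing $I_\tau^{1/2}$ with $I_\tau^{1/2}H$ in $\sigma$.

**Theorem 3.4 (Matrix van Trees inequality).** Under Assumption 1, for every $\boldsymbol\rho$-zCDP protocol and nonzero $H\succeq0$,
$$\operatorname{Tr}(HI_G(\theta)H)\le C\sum_l(b_l\wedge K_l)\Psi_l^H(72b_l).\tag{3}$$
Consequently,
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{(\operatorname{Tr}H)^2}{C\sup_\theta\sum_l(b_l\wedge K_l)\Psi_l^H(72b_l)+\operatorname{Tr}(HJ_\pi H)}.$$

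For the converse, consider a *labelled Gaussian linear experiment*. A record is a pair $(\tau,Y)$ with $Y\sim\mathcal N(M_\tau\theta,I)$, and both components are private. The bounded family $(M_\tau)$ and the distributions $w_l$ are arbitrary, and $I_\tau=M_\tau^\top M_\tau$.

**Theorem 3.5 (Attainability).** There is a universal $c_0>0$ with the following property. In every labelled Gaussian linear experiment, for every $\theta_0$ and $H\succeq0$, some noninteractive $\boldsymbol\rho$-zCDP protocol satisfies
$$\operatorname{Tr}(HI_G(\theta_0)H)\ge c\sum_l(b_l\wedge n_l)\Psi_l^H(c_0b_l).$$
If $\rho_ln_l\le1$ for all $l$, it follows that
$$c\,\mathcal E(72)\le\inf\operatorname{Tr}I_G(\theta_0)^{-1}\le C\,\mathcal E(c_0),\qquad\mathcal E(a)=\sup_{H\succeq0,\,H\ne0}\frac{(\operatorname{Tr}H)^2}{\sum_lb_l\Psi_l^H(ab_l)}.$$
The infimum is over all $\boldsymbol\rho$-zCDP protocols, and singular matrices contribute $+\infty$.

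### 3.3 Discussion

**Known geometry.** If $w$ is a point mass, then $\Psi\equiv\|I\|_{\rm op}$, which recovers the privacy term of [7] up to a constant. By (2), our bound is never larger than a constant times that term averaged over types.

**Two populations with the same spectra.** Let $I_\tau$ be a random projection of rank $s$. Appendix B.1 shows that
$$\begin{aligned}\Psi(\beta)&\le1\wedge\frac{4(s+\beta)}d&&\text{for a uniformly random subspace},\\ \Psi(\beta)&\le1\wedge\frac{se^\beta}d&&\text{for a uniformly random set of coordinates}.\end{aligned}\tag{4}$$
In the second case $\Psi(\log(d/s))=1$. Thus, for $s\ll d$, coordinate subspaces become visible at a logarithmic level, whereas general subspaces need a level of order $d$. The bounds of [7] give the same rate for both populations.

**Scope of the converse.** Theorem 3.5 concerns Fisher information at a given parameter, and its protocol depends on that parameter. The next section gives a finite-sample minimax result over nonrandom types, without the restriction $\rho n\le1$.

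## 4 Applications

Derivations for this section are in Appendix B. We take $n_l=n$ and $\rho_l=\rho$, and write $b=\rho n^2$.

### 4.1 Linear regression with unknown design subspaces

Client $l$ holds independent records $(Z_i^{(l)},Y_i^{(l)})\in\mathbb R^d\times\mathbb R$ with
$$Z_i^{(l)}\sim\mathcal N(0,P_l),\qquad Y_i^{(l)}=\langle Z_i^{(l)},\theta\rangle+\xi_i^{(l)},\qquad|\theta|\le1.$$
The errors are independent standard normal variables, and $P_l$ is an unknown orthogonal projection of known rank $s$. Put $q=ms/d$. Let $\mathcal P$ consist of all such tuples $(P_l)$ with approximately balanced coverage:
$$\tfrac q2I_d\preceq\sum_lP_l\preceq2qI_d.$$
For a class $\mathcal P'\subseteq\mathcal P$, define
$$\mathfrak M(\mathcal P')=\inf\ \sup_{(P_l)\in\mathcal P'}\ \sup_{|\theta|\le1}\mathbb E|\hat\theta-\theta|^2,$$
where the infimum is over all zCDP protocols with these budgets and all estimators.

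When the $P_l$ are known, the rate is $1\wedge r_0$, with
$$r_0=\frac d{qn}+\frac{ds}{q\rho n^2}.$$
The lower bound follows from [7, Theorem 3.4], and Appendix B.5 notes the matching protocol.

**Theorem 4.1 (Unknown design subspaces).** Fix $\eta\in(0,1)$ and suppose $q\ge8\log(200d)$. If $|n-s|\ge\eta s$ or $\rho n^2\le s$, then
$$\mathfrak M(\mathcal P)\asymp_\eta1\wedge r_0\Phi,\qquad\Phi=\begin{cases}d/s,&n<s,\\[3pt]1\vee\dfrac d{s+\rho n^2},&n\ge s.\end{cases}$$
For all $n$, including the remaining window,
$$1\wedge r_0\Big(1\vee\frac d{s+\rho n^2}\Big)\lesssim\mathfrak M(\mathcal P)\lesssim1\wedge\frac{r_0d}s.$$
The upper bounds use $O(\log(2+1/r_0))$ rounds and do not need the condition on $q$.

Three consequences are worth noting.

1. With known subspaces, privacy is free once $\rho n\ge s$. With unknown subspaces, it can still cost a factor $d/(\rho n^2)$ in that range.
2. For $n\ge2s$, the known-subspace rate is reached at $\rho n^2\asymp d$. For $s\le d/2$, the usual packing argument shows that publishing $P_l$ with small relative Frobenius error needs $\rho n^2\gtrsim sd$. A client can therefore use its subspace fully at a budget $s$ times too small to publish it.
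3. When $\rho s$ is large, $\Phi$ falls by a factor of order $\rho s\wedge(d/s)$ between $n=s/2$ and $n=2s$, as the records begin to determine their span.

The upper bound rests on the following mechanism. Call a dataset *regular for* an $s$-dimensional subspace $\mathcal V$ if all its covariates lie in $\mathcal V$ and every $s$ of them span $\mathcal V$.

**Proposition 4.2 (Unbiased release in a hidden subspace).** Let $n\ge s$ and $D=n-s+1$. Suppose $S:\mathcal X^n\to\mathbb R^d$ changes by at most $\Delta$ in norm when one record is replaced. There is a $\rho$-zCDP mechanism $\hat S$ such that, whenever $x$ is regular for some $\mathcal V$ and $S=S(x)\in\mathcal V$,
$$\mathbb E\hat S=S,\qquad\mathbb E|\hat S-S|^2\lesssim\frac{s\Delta^2}\rho+\frac d{\rho D^2}\Big(\frac{s\Delta^2}\rho+|S|^2\Big).$$

The mechanism has two layers of noise. The first lies in $\mathcal V$ and protects individual records. The second is isotropic and protects $\mathcal V$. It can be small because changing $\mathcal V$ requires replacing $D$ records.

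### 4.2 Missing features

Let $\mathcal P_{\rm co}\subset\mathcal P$ contain the tuples of coordinate projections. Each client now measures an unknown set of $s$ features.

**Proposition 4.3.** If $q\ge8\log(200d)$, then
$$\mathfrak M(\mathcal P_{\rm co})\gtrsim1\wedge r_0\Big(1\vee\frac dse^{-72\rho n^2}\Big).$$
In particular, $\mathfrak M(\mathcal P_{\rm co})\asymp1\wedge(r_0d/s)$ when $\rho n^2\le1$.

## 5 Conclusion

When client geometry is private, the quantity $\rho n^2$ limits both the information a client releases and the precision with which that information can be located. The visibility profile describes the second limit under arbitrary interaction. For unknown design subspaces, it leads to sharp rates that differ polynomially from those for known designs.

The effect depends on the privacy notion. Under $(\epsilon,\delta)$-DP, each client can publish its subspace exactly once $n\gtrsim s+\epsilon^{-1}\log(1/\delta)$ [16], and can then run the known-subspace protocol.

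Besides the window $n\approx s$, two questions remain open. One is the rate for designs that are only approximately of low rank. The other is computational efficiency, which we do not claim for Proposition 4.2.

## Appendix A. Proof

Fix $\theta$ and $H$, and write $F_\tau=I_\tau^{1/2}H$. In this appendix, $\sigma$ and $\Psi$ are formed from $F_\tau$. For a nonnegative $f$ on $\Omega\times\mathcal T$, put
$$\|f\|_*^2=\int\sigma(f(\omega,\cdot))^2\,d\mu.$$
The functional $\|\cdot\|_*$ is monotone, homogeneous and subadditive.

### A.1 Information in a single record

**Lemma A.1.** Let $G$ be a $\rho$-zCDP function of independent records, with $\rho\le1$. If the vector $\varphi(X_i)$ has mean zero and covariance at most the identity, then
$$\|\mathbb E[\varphi(X_i)\mid G]\|_8\le C\sqrt\rho.$$

*Proof.* Let $Q_x$ be the law of $G$ given $X_i=x$, and let $Q$ be its marginal law. Take a copy $X'$ of $X_i$ independent of $G$, and put $L=\log\frac{dQ_{X'}}{dQ}(G)$. Bayes' formula gives
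$$\mathbb E[\varphi(X_i)\mid G]=\mathbb E[\varphi(X')(e^L-1)\mid G].$$
Testing against unit vectors bounds its squared norm by $\mathbb E[(e^L-1)^2\mid G]$. It therefore suffices to show that $\|e^L-1\|_8\le C\sqrt\rho$.

By mixing, both Rényi divergences between $Q_x$ and $Q$ are at most $\alpha\rho$. Hence $\mathbb Ee^{tL}\le e^{\rho t(t-1)}$ for $t\ge1$ and for $t\le0$. Taking $t=\pm16/\sqrt\rho$ gives $\mathbb Ee^{16|L|/\sqrt\rho}\le C$. Finally,
$$|e^L-1|\le|L|e^{|L|}\le\sqrt\rho\,e^{2|L|/\sqrt\rho}.\qquad\square$$

### A.2 Rare selections

A protocol could concentrate its information on rare transcripts that also reveal the type. The next lemma controls this without a logarithmic loss. Part (a) is the Gaussian argument for the little Grothendieck inequality; see [15].

**Lemma A.2.**

(a) If $f\ge0$ and $\int f(\omega,\tau)^2\,d\mu\le1$ for every $\tau$, then $\|f\|_*^2\le\frac\pi2\Psi(0)$.

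(b) If $f$ is a selection of level $\beta$ and $\int f(\omega,\tau)\,d\mu\le\delta\le1$ for every $\tau$, then $\|f\|_*^2\le4\delta\,\Psi(\beta+\log(1/\delta))$.

*Proof.* (a) Put $a=\|f\|_*^2$, which is finite because $F_\tau$ is bounded. Choose a measurable maximizing direction in $\sigma(f(\omega,\cdot))$, and let $v_\omega$ be that direction scaled to length $\sigma(f(\omega,\cdot))$. The matrix $W=\int v_\omega v_\omega^\top d\mu$ has trace $a$. For $g\sim\mathcal N(0,W)$,
$$a=\iint f\,|F_\tau v_\omega|\,d\mu\,dw\le\int\big(\mathbb E|F_\tau g|^2\big)^{1/2}dw\le\sqrt{\pi/2}\;\mathbb E\int|F_\tau g|\,dw.$$
The first inequality is Cauchy–Schwarz in $\omega$. The second is Jensen's inequality applied to the absolute coordinates of $F_\tau g$ in an eigenbasis of its covariance. The right side is at most $\sqrt{\pi/2}\,\sigma(1)\sqrt a$, which proves (a).

(b) Put $k(\omega)=1+\delta^{-1}\int f(\omega,\tau)\,dw$ and $z=\int k\,d\mu$. Then $1\le k\le2/\delta$ and $1\le z\le2$. Under the probability measure $k\mu/z$, the function $f/(\delta k)$ has both marginal integrals at most 1 and is bounded by $e^\beta/\delta$. Therefore
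$$\Psi(\beta+\log(1/\delta))\ge\int\frac{\sigma(f(\omega,\cdot))^2}{\delta^2kz}\,d\mu\ge\frac{\|f\|_*^2}{4\delta}.\qquad\square$$

### A.3 Proof of Proposition 3.2 and Theorems 3.3 and 3.4

By (1), it suffices for (3) to bound $\mathbb E|HU_l|^2$ for one client. We drop the index $l$. After the other clients' data are integrated out, $G$ is still a $\rho$-zCDP function of this client's records, by mixing.

Let $Q_\tau$ be the law of $G$ given $\tau$. Put $Q=\int Q_\tau\,dw$ and $\Lambda(g,\tau)=\frac{dQ_\tau}{dQ}(g)$. Any two datasets differ in at most $n$ records, so group privacy and mixing give $D_5(Q_\tau\|Q)\le5b$. Thus
$$\mathbb E[\Lambda^4\mid\tau]\le e^{20b}.\tag{5}$$

Let $V(G,\tau)=I_\tau^{\dagger/2}\mathbb E[S\mid G,\tau]$. Given $\tau$, Lemma A.1 and the triangle inequality give $\|V\|_8^2\le Cb$, and Jensen's inequality gives $\|V\|_8^2\le K$. Set $\gamma=Cb\wedge K$, which we may assume is positive, and $R=|V|/\sqrt\gamma$. Then
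$$\mathbb E[R^8\mid\tau]\le1.\tag{6}$$

The score lies in the range of $I_\tau$, so Bayes' formula gives $HU(g)=\int\Lambda F_\tau^\top V\,dw$. Taking $\mu=Q$ and testing against unit vectors, we obtain
$$\|HU\|_2\le\sqrt\gamma\,\|\Lambda R\|_*.$$
Put $t=8b+1$ and $A=\{\Lambda\le e^t,\ R\le e^t\}$.

*Outside $A$.* By (5), (6) and Markov's inequality, $Q_\tau(A^c)\le2e^{20b-4t}$. Hölder's inequality with exponents $4,4,2$ gives
$$\int\Lambda^2R^2\mathbf 1_{A^c}\,dQ=\mathbb E[\Lambda R^2\mathbf 1_{A^c}\mid\tau]\le\sqrt2\,e^{15b-2t}\le1.$$
By Lemma A.2(a), $\|\Lambda R\mathbf 1_{A^c}\|_*^2\le\frac\pi2\Psi(0)$.

*Inside $A$.* We have
$$\Lambda R\mathbf 1_A\le\Lambda\mathbf 1_A+\sum_{j\ge0:\,2^j\le e^t}2^jf_j,\qquad f_j=\Lambda\mathbf 1_{A\cap\{R>2^j\}}.$$
After a null set of transcripts is discarded, both marginal integrals of $\Lambda$ equal 1. Hence $\Lambda\mathbf 1_A$ and all $f_j$ are selections of level $t$. By (6), $\int f_j\,dQ\le2^{-8j}$, so Lemma A.2(b) gives $\|f_j\|_*\le2^{1-4j}\Psi(9t)^{1/2}$.

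Summing the geometric series and using (2),
$$\mathbb E|HU|^2\le C\gamma\,\Psi(72b+9)\le C'(b\wedge K)\Psi(72b).$$
This proves (3), and $H=I_d$ gives Proposition 3.2.

The rest is the van Trees argument [13]. Projecting onto a ball that contains the support of $\pi$, we may assume that $\hat\theta$ is bounded. Integration by parts gives
$$\mathbb E\Big\langle\hat\theta-\theta,\ H\Big(\sum_lS_l+\nabla\log\pi\Big)\Big\rangle=\operatorname{Tr}H.$$
Conditioning on $(G,\theta)$ replaces each $S_l$ by $U_l$, which has mean zero given $\theta$. By Cauchy–Schwarz,
$$(\operatorname{Tr}H)^2\le\mathbb E|\hat\theta-\theta|^2\,\big(\mathbb E_\pi\operatorname{Tr}(HI_GH)+\operatorname{Tr}(HJ_\pi H)\big).$$
Both theorems follow. $\square$

### A.4 Proof of Theorem 3.5

By (1), it suffices to treat one client. Let $\beta=c_0b$, and suppose first that $\beta\ge1$. Choose a selection $f$ of level $\beta$ with $a=\|f\|_*^2\ge\Psi(\beta)/2$. Let $v_\omega$ be a measurable unit maximizer in $\sigma_\omega=\sigma(f(\omega,\cdot))$.

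For an arbitrary dataset, if a label $\tau$ occurs $k>n/2$ times, set $t=2k/n-1$. Otherwise set $t=0$, in which case $\tau$ will play no role. Two adjacent datasets either can be assigned the same $\tau$, with $|t-t'|\le2/n$, or have different majority labels and $t=t'=1/n$.

*First release.* Output $\omega$ with subprobability density
$$p_t(\omega)=\tfrac14\Big[1+\big(e^{-\beta(1-t)^2}-e^{-\beta}\big)f(\omega,\tau)\Big]$$
with respect to $\mu$. With the remaining probability, which is at least $1/2$, output $\perp$. The law at $t=0$ does not depend on $\tau$.

Since $f\le e^\beta$ and $\int f\,d\mu\le1$,
$$0\le\partial_t\log p_t\le2\beta(1-t),\qquad\int\partial_tp_t\,d\mu\le\tfrac12\beta(1-t)e^{-\beta(1-t)^2}.$$
Thus, for every $j\ge1$,
$$\int(\partial_t\log p_t)^jp_t\,d\mu\le(2\beta(1-t))^je^{-\beta(1-t)^2}\le(2\beta j)^{j/2}.$$
At $\perp$, the score in $t$ is at most $\sqrt\beta$ in absolute value. This score therefore has sub-Gaussian norm at most $C\sqrt\beta$.

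The second derivative of the log density is bounded by a constant depending only on $\beta$. So for all sufficiently small $h$, the variable $L=\log(p_{t\pm h}/p_t)$ has sub-Gaussian norm at most $Ch\sqrt\beta$ under $p_t$, with $\perp$ included. Its mean is nonpositive, and hence $\log\mathbb Ee^{\alpha L}\le C\alpha^2h^2\beta$. This gives $D_\alpha(p_{t\pm h}\|p_t)\le C\alpha h^2\beta$ for $\alpha\ge2$, and monotonicity in $\alpha$ extends it to all $\alpha>1$.

Adjacent datasets are joined by a path in $t$ of length at most $2/n$, passing through 0 if their labels differ. Group privacy along a fine subdivision shows that this release is $C\beta/n^2$-zCDP. For small $c_0$, its budget is at most $\rho/2$.

*Second release.* If $\omega\ne\perp$, output
$$W=t\sum_{i:\ \text{label}=\tau}\operatorname{sign}\langle M_\tau Hv_\omega,\ Y_i-M_\tau\theta_0\rangle+\mathcal N(0,16/\rho).$$
The statistic has sensitivity at most 4, so this costs at most $\rho/2$.

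*Information.* Under the model, $t=1$ and $p_1\ge f/8$. Define $\phi(G)=\sigma_\omega v_\omega W$, with $\phi=0$ on $\perp$. At $\theta_0$,
$$\mathbb E[W\langle v_\omega,HS\rangle\mid\omega,\tau]=n\sqrt{2/\pi}\,|F_\tau v_\omega|.$$
Therefore $\mathbb E\langle\phi,HU\rangle\ge cna$. Since $\int p_1\,dw\le1/2$, we also have $\mathbb E|\phi|^2\le(n+16/\rho)a$. Cauchy–Schwarz yields $\mathbb E|HU|^2\ge c(b\wedge n)a$.

If $\beta<1$, omit the first release and use $f\equiv1$ on a one-point space. By (2), this loses at most a factor $e^2$.

For the last assertion, the attainable matrices $I_G(\theta_0)$ form a bounded set, which is convex by public randomization. For $A\succeq0$,
$$\operatorname{Tr}A^{-1}=\sup_{H\succeq0}\{2\operatorname{Tr}H-\operatorname{Tr}(HAH)\}.$$
The expression in braces is affine in $A$ and concave in $H$. Apply the minimax theorem on the closure of the attainable set, and then optimize the scale of $H$. This gives
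$$\inf\operatorname{Tr}I_G^{-1}=\sup_H\frac{(\operatorname{Tr}H)^2}{\sup\operatorname{Tr}(HI_GH)}.$$
When $b_l\le n_l$, the denominator is bounded above by (3) and below by the first assertion. $\square$

## Appendix B. Application Derivations

In the regression model, the type is $P$ and $I_P=P$. Assumption 1 holds with the law of the type and covariates, multiplied by Lebesgue measure on the responses, as the dominating measure. Given the errors, the score $\sum_iZ_i\xi_i$ is $\mathcal N(0,|\xi|^2P)$. Its squared norm is thus a product of independent $\chi_n^2$ and $\chi_s^2$ variables, and $K\le Cns$.

### B.1 The profiles in (4)

For $0\le h\le e^\beta$ with $0<\bar h=\int h\,dw\le1$, Cauchy–Schwarz gives
$$\sigma(h)^2\le\max_{|v|=1}\int h\,|Pv|^2\,dw\le1.$$
Since $\mathbb EP=(s/d)I_d$, the middle term is also at most $e^\beta s/d$. This proves the coordinate bound. The selection $f(j,P)=(d/s)P_{jj}$, with $j$ uniform on $[d]$, has value 1 and level $\log(d/s)$.

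For a uniformly random subspace, $d|Pv|^2$ has the law of $\mathbb E[g_1^2+\dots+g_s^2\mid g/|g|]$, where $g\sim\mathcal N(0,I_d)$. By Jensen's inequality, $\mathbb Ee^{d|Pv|^2/4}\le2^{s/2}$. A second application of Jensen's inequality gives
$$\frac d4\int h\,|Pv|^2\,dw\le\bar h\log\frac{e^\beta2^{s/2}}{\bar h}\le\beta+s.$$

### B.2 Clients with fewer records than their rank

The profile allows a client to disclose its type. When $n<s$, the records do not determine the type, and a stronger bound holds.

**Lemma B.1.** If $P$ is uniformly random and $n\le(1-\eta)s$, then $\mathbb E|U|^2\lesssim_\eta bs/d$.

*Proof.* If $\eta s<32$, then $b\le s^2\le32s/\eta$, and the claim follows from Appendix A.3 and (4). Assume now that $\eta s\ge32$.

Let $\mathbf Z$ be the client's $n\times d$ design matrix and $V=\mathbb E[\xi\mid G,\mathbf Z]$. Lemma A.1, applied given $\mathbf Z$ to each coordinate, shows that $\|V\|_4\le C\sqrt{\rho n}$. Let $v=v(G)$ be the direction of $U$, chosen arbitrarily when $U=0$. Since $U=\mathbb E[\mathbf Z^\top V\mid G]$,
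$$\|U\|_2\le\|\langle\mathbf Zv,V\rangle\|_2\le C\sqrt{\rho n}\,\|\mathbf Zv\|_4.\tag{7}$$

Write the component of $Z_i$ orthogonal to the other covariates as $a_ie_i$, with $a_i>0$ and $|e_i|=1$. Let $\Gamma=\mathbf Z\mathbf Z^\top$. The rows of $\Gamma^{-1}\mathbf Z$ form the basis dual to $(Z_i)$, so they equal $e_i/a_i$.

The matrix $\Gamma$ is Wishart with $s$ degrees of freedom, and $a_i^2\sim\chi^2_{s-n+1}$. Standard Gaussian moment bounds give
$$\big\|\,\|\Gamma\|_{\rm op}\big\|_8\le Cs,\qquad\|a_i^{-1}\|_{16}\le C(\eta s)^{-1/2}.$$

With $P$ integrated out, the law of the covariates is invariant under a common rotation. Given the other covariates, $e_i$ is therefore uniform on the unit sphere of their orthogonal complement. That complement has dimension at least $\eta d$.

Let $G'$ be the transcript when record $i$ is replaced by $(0,0)$. It is independent of $e_i$ given the other covariates. Cauchy–Schwarz and $D_2\le2\rho$, applied given all records and then averaged, yield
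$$\mathbb E\langle e_i,v(G)\rangle^{16}\le e^\rho\big(\mathbb E\langle e_i,v(G')\rangle^{32}\big)^{1/2}\le C(\eta d)^{-8}.$$
By Hölder's inequality,
$$\|\mathbf Zv\|_4\le Cs\,\|\Gamma^{-1}\mathbf Zv\|_8\le\frac{Cs\sqrt n}{\sqrt{\eta d}\sqrt{\eta s}}.$$
Substituting into (7) proves the lemma. $\square$

### B.3 Minimax lower bounds

Draw the $P_l$ independently and uniformly. Suppose $\operatorname{Tr}I_G(\theta)\le\mathcal I$ for all $\theta$, and put $\varepsilon^2=1\wedge d^2/\mathcal I$. Use the product of squared-cosine priors on $[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]$. It is supported in the ball of radius $\varepsilon$ and has $\operatorname{Tr}J_\pi=\pi^2d^2/\varepsilon^2$.

Project the estimator onto that ball. This does not increase its loss, and makes the loss at most $4\varepsilon^2$. The van Trees inequality bounds its Bayes risk below by $\varepsilon^2/(1+\pi^2)$.

The matrix Chernoff inequality [17] says that a sum of independent matrices between $0$ and $I_d$, with mean $qI_d$, has spectrum in $[q/2,2q]$ except with probability $2de^{-q/8}$. This probability is at most $1/100$. Tuples outside $\mathcal P$ thus contribute at most $0.04\varepsilon^2$ to the Bayes risk, so $\mathfrak M(\mathcal P)\ge\varepsilon^2/20$.

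By Proposition 3.2 and (4), we may always take
$$\mathcal I=Cm(b\wedge ns)\Big(1\wedge\frac{s+b}d\Big).$$
For $n\le(1-\eta)s$, Lemma B.1 allows $\mathcal I=C_\eta mbs/d$, and in that case $b\le ns$. Since $r_0\asymp d^2/(m(b\wedge ns))$, all lower bounds in Theorem 4.1 follow. Drawing coordinate projections instead proves the lower bound in Proposition 4.3.

### B.4 Proof of Proposition 4.2

Put $\nu=4\Delta/\sqrt\rho$. The mechanism will clip a noisy vector, so we first compensate for the bias of clipping.

*Bias correction.* Let $\zeta_0\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_s)$ be independent, and let $u\in\mathbb R^s$ be a unit vector. For $r\ge0$, define
$$B_r=(r+\nu\zeta_0)_++2\nu\sqrt s,\qquad k(r)=\mathbb E\langle u,\Pi_{B_r}(ru+\nu\zeta)\rangle.$$
The function $k$ is Lipschitz, and $k(0)=0$.

Write $y=ru+\nu\zeta$ and fix a radius $B$. The derivative of $\mathbb E\langle u,\Pi_By\rangle$ in $r$ is at least $\mathbb P(|y|<B)$, because the Jacobian of $\Pi_B$ is positive semidefinite and equals the identity inside the ball. Its derivative in $B$ is $\mathbb E[\langle u,y\rangle|y|^{-1}\mathbf 1\{|y|>B\}]$, which is nonnegative by reflection across $u^\perp$. Since $B_r$ is nondecreasing in $r$, almost everywhere
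$$k'(r)\ge\mathbb P(\zeta_0\ge0,\ |\zeta|<2\sqrt s)\ge3/8.$$

Define $S^*=k^{-1}(|S|)\,S/|S|$, with $S^*=0$ when $S=0$. This radial map is $8/3$-Lipschitz. Hence $|S^*|\le3|S|$, and $S^*$ has sensitivity at most $3\Delta$.

*Choice of subspace.* Let $\mathcal R_{\mathcal V}$ be the set of datasets regular for $\mathcal V$. Using Hamming distance, put
$$t_{\mathcal V}(x)=\big(1-2\operatorname{dist}(x,\mathcal R_{\mathcal V})/D\big)_+.$$
Datasets regular for different subspaces agree in at most $s-1$ positions, so their distance is at least $D$. At most one $\mathcal V$ therefore has $t_{\mathcal V}(x)>0$. Let $P$ be its projection and $t=t_{\mathcal V}(x)$. If there is none, set $P=0$ and $t=0$. These maps are semialgebraic, hence measurable.

*Mechanism.* With independent standard normal $\zeta_0\in\mathbb R$ and $\zeta_1,\zeta_2\in\mathbb R^d$, compute
$$B=(|S^*|+\nu\zeta_0)_++2\nu\sqrt s,\qquad W=P(S^*+\nu\zeta_1),$$
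and release only
$$\hat S=t\,\Pi_B(W)+\frac{5B}{D\sqrt\rho}\,\zeta_2.$$

*Privacy.* Fix adjacent datasets. Revealing $B$ would cost at most $9\rho/32\le\rho/3$, so condition on $B$.

Suppose both datasets select the same subspace. Then $W$ is a Gaussian mechanism on that subspace and costs at most $\rho/3$. Given $(B,W)$, the two means of $\hat S$ differ by at most $2B/D$, which costs at most $\rho/3$.

Otherwise both values of $t$ are at most $2/D$, because each $t_{\mathcal V}$ changes by at most $2/D$. Given $B$, both laws of $\hat S$ are then mixtures of Gaussians with the same covariance, with all centers within $2B/D$ of the origin. By mixing under the product coupling, this costs at most $8\rho/25\le\rho/3$.

In either case the total is at most $\rho$.

*Accuracy.* On the stated datasets, $t=1$ and $PS^*=S^*$. Rotational symmetry gives $\mathbb E\hat S=k(|S^*|)S^*/|S^*|=S$. The vector $\Pi_B(W)$ is $2\nu$-Lipschitz in the $(s+1)$-dimensional Gaussian vector $(\zeta_0,P\zeta_1)$, so its total variance is at most $C\nu^2s$. The outer noise adds $25d\,\mathbb EB^2/(\rho D^2)$, and $\mathbb EB^2\le C(|S|^2+\nu^2s)$. $\square$

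### B.5 Minimax upper bounds

The zero estimator has risk at most 1, so we may assume $qn\ge d$. Let $\psi$ clip a real number to $[-1,1]$, and put $\bar Z=Z\mathbf 1\{|Z|\le2\sqrt s\}$. For $|\vartheta|\le1$, define
$$g_l(\vartheta)=\sum_i\bar Z_i^{(l)}\,\psi\big(Y_i^{(l)}-\langle Z_i^{(l)},\vartheta\rangle\big),\qquad\bar g(\vartheta)=\frac1{qn}\sum_lg_l(\vartheta).$$
On arbitrary datasets, $g_l(\vartheta)$ has sensitivity at most $4\sqrt s$. Under the model it lies in the range of $P_l$. For $n\ge s$, the dataset is almost surely regular for that range.

**Lemma B.2.** Uniformly over $(P_l)\in\mathcal P$ and $|\theta|\le1$:

1. $\mathbb E\bar g(\vartheta)=A_\vartheta(\theta-\vartheta)$ for a symmetric matrix with $cI_d\preceq A_\vartheta\preceq2I_d$;
2. $\mathbb E\sup_\vartheta|\bar g(\vartheta)-\mathbb E\bar g(\vartheta)|^2\le Cd/(qn)$;
3. $\mathbb E\sup_\vartheta\sum_l|g_l(\vartheta)|^2\le C(mns+qn^2s)$.

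*Proof.* (1) Put $\bar\psi(x)=\mathbb E\psi(x+\xi)$. This function is odd and increasing, with derivative at most 1 everywhere and at least $c$ on $[-6,6]$. By rotational symmetry, $\mathbb Eg_l(\vartheta)=n\phi_lP_l(\theta-\vartheta)$, where
$$\phi_l=r^{-1}\mathbb E\big[z_1\bar\psi(rz_1)\mathbf 1\{|z|\le2\sqrt s\}\big],\qquad z\sim\mathcal N(0,I_s),\quad r=|P_l(\theta-\vartheta)|\le2.$$
Take $\phi_l=1$ if $r=0$. The event $\{1/2\le|z_1|\le3,\ |z|\le2\sqrt s\}$ has probability at least $1/3$, so $c\le\phi_l\le1$. The coverage condition now applies to $A_\vartheta=q^{-1}\sum_l\phi_lP_l$.

(2) Consider the process $qn\langle u,\bar g(\vartheta)-\mathbb E\bar g(\vartheta)\rangle$, indexed by pairs $(u,\vartheta)$ of points in the unit ball. Between $(u,\vartheta)$ and $(u',\vartheta')$, an uncentered summand changes by at most
$$|\langle Z,u-u'\rangle|+|\langle Z,u'\rangle\langle Z,\vartheta-\vartheta'\rangle|.$$
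This has subexponential norm at most $C(|P_l(u-u')|+|P_l(\vartheta-\vartheta')|)$. If the two pairs are at distance $h$, these norms are at most $Ch$, and their squares sum to at most $Cqnh^2$. By Bernstein's inequality, the increment exceeds $Ch(\sqrt{qnx}+x)$ in absolute value with probability at most $2e^{-x}$.

We use the following case of the chaining bound [10, Theorem 3.5]. Suppose a continuous process on a subset of $\mathbb R^k$ of diameter $O(1)$ vanishes at one point, and its increments at distance $h$ exceed $h(a_1\sqrt x+a_2x)$ with probability at most $2e^{-x}$. Then its absolute supremum has $L^2$ norm at most $C(a_1\sqrt k+a_2k)$. Here this gives $C(\sqrt{qnd}+d)\le C'\sqrt{qnd}$, as required.

(3) The summands of $g_l(\theta)$ are centered, so $\mathbb E|g_l(\theta)|^2\le ns$. Also, by Cauchy–Schwarz,
$$\sum_l|g_l(\vartheta)-g_l(\theta)|^2\le4sn\sum_{l,i}\langle Z_i^{(l)},\vartheta-\theta\rangle^2\le16sn\,\Big\|\sum_{l,i}Z_i^{(l)}Z_i^{(l)\top}\Big\|_{\rm op}.$$
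Bernstein's inequality on a $1/4$-net of the sphere bounds the expected operator norm by $2qn+C(\sqrt{qnd}+d)\le C'qn$. $\square$

*Protocol.* By part 1, there is a universal $\lambda\in(0,1)$ with $\|I_d-A_\vartheta/2\|_{\rm op}\le\lambda$. Start at $\vartheta_0=0$. In round $j\le T$, client $l$ releases an unbiased version $\hat g_{lj}$ of $g_l(\vartheta_{j-1})$ with budget
$$\rho^{(j)}=\rho(1-\sqrt\lambda)\lambda^{(T-j)/2}.$$
The server sets
$$\vartheta_j=\Pi_1\Big(\vartheta_{j-1}+\frac1{2qn}\sum_l\hat g_{lj}\Big).$$
The budgets sum to at most $\rho$, so the complete transcript satisfies Definition 2.1.

*Noise.* Let $N_j=(qn)^{-1}\sum_l(\hat g_{lj}-g_l(\vartheta_{j-1}))$. Given the data and the past, its summands are independent and centered. With the isotropic Gaussian mechanism, using $ms=qd$,
$$\mathbb E|N_j|^2\lesssim\frac{mds}{\rho^{(j)}q^2n^2}\le\frac\rho{\rho^{(j)}}\,r_0\,\frac ds.\tag{8}$$

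If $n\ge(1+\eta)s$, we may use Proposition 4.2 instead, with $D\ge\eta n/2$. Part 3 of Lemma B.2 then gives
$$\begin{aligned}\mathbb E|N_j|^2&\lesssim\frac1{q^2n^2}\Big[\frac{ms^2}{\rho^{(j)}}+\frac d{\rho^{(j)}D^2}\Big(\frac{ms^2}{\rho^{(j)}}+mns+qn^2s\Big)\Big]\\&\lesssim_\eta\Big(\frac\rho{\rho^{(j)}}\Big)^2r_0\Big(1+\frac db\Big).\end{aligned}\tag{9}$$

Use Proposition 4.2 when $n\ge(1+\eta)s$ and $b>s$, and the Gaussian mechanism otherwise. In every case covered by the first assertion of Theorem 4.1, (8) and (9) give $\|N_j\|_2\lesssim_\eta(\rho/\rho^{(j)})\sqrt{r_0\Phi}$.

*Error.* Projection is nonexpansive. The bound in part 2 of Lemma B.2 is uniform in $\vartheta$, so it applies to the data-dependent iterates. Hence
$$\|\vartheta_j-\theta\|_2\le\lambda\|\vartheta_{j-1}-\theta\|_2+C\sqrt{d/(qn)}+\|N_j\|_2.$$
Since $\sum_j\lambda^{T-j}\rho/\rho^{(j)}\le C$, iteration yields
$$\|\vartheta_T-\theta\|_2\le\lambda^T+C_\eta\sqrt{r_0\Phi}.$$
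Taking $T=\lceil C\log(2+1/r_0)\rceil$ proves the sharp upper bound.

Using (8) alone gives risk $O(r_0d/s)$ for every $n$. This completes the proofs of Theorem 4.1 and Proposition 4.3. If the $P_l$ are known, each client can instead add Gaussian noise to $P_lg_l$ within the range of $P_l$. This removes the factor $d/s$ from (8) and gives the benchmark rate $r_0$. $\square$
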